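# Near-Optimal Monte Carlo for Tuning Kernel and Nearest-Neighbor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation scores are computed in order to choose a bandwidth. Sampling approximates a score cheaply, but good bandwidths differ in score only on the scale of the best attainable risk $R_*$. Known distribution-free methods need order $R_*^{-2}$ samples to resolve this scale, which often exceeds the dataset size. We present a tree-based multi-stage Monte Carlo method that, in fixed dimension, selects a bandwidth with risk at most $(1+\epsilon)R_*$ after reading $\tilde O(\epsilon^{-2}R_*^{-1})$ responses. For fixed $\epsilon$, this is within logarithmic factors of the number read by a single prediction. The covariates and the regression function are arbitrary, and the responses need only be bounded, independent and noisy. We prove a matching lower bound. We also prove that uniform subsampling needs $\Omega(\sqrt{n/R_*})$ responses, and that the rate $R_*^{-2}$ is essentially optimal in unbounded dimension.

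## 1 Introduction

The main expense in kernel regression is the search for a bandwidth, in which each candidate is scored by a nested summation over the data. Holmes, Gray and Isbell [1] approximated such summations by sampling in trees, and found that a fixed relative error can be reached with a sample whose size does not grow with $n$. We study the question behind their work: how much of the data must be examined to choose a bandwidth as well as exact cross-validation does?

A fixed relative error does not settle this. The score is roughly the noise variance plus the risk, and the optimal risk $R_*$ tends to zero. A nearly optimal choice therefore requires score differences accurate to $\epsilon R_*$.

Earlier sampling approaches are of two kinds: 1) methods that cross-validate on a subsample and rescale the bandwidth, which depend on a known smoothness, and 2) distribution-free estimates of the scores, which need order $(\epsilon R_*)^{-2}$ samples. At the classical rate $R_*\asymp n^{-4/(4+d)}$, the second kind saves nothing when $d\le4$. For $d=3$, the dimension of the regression experiment in [1], it calls for $n^{8/7}$ samples. Our method reads $\tilde O(n^{4/7})$.

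Our main contribution is a selection algorithm with a finite-sample oracle inequality (Theorem 3) and a data-driven stopping rule. It covers compactly supported kernels, the Gaussian kernel and nearest neighbors. Each run draws its sample before any response is seen, and that sample serves all candidates at once. Together with our lower bounds (Theorems 4 and 5), this determines the number of responses needed to reach risk $2R_*$:

| Setting | Responses needed |
|---|---|
| Fixed dimension, any sampling scheme | $\tilde\Theta(1/R_*)$, attained by sampling in trees |
| Fixed dimension, uniform subsample | $\tilde\Theta(\sqrt{n/R_*})$ |
| Unbounded dimension and $n$, any sampling scheme | $\tilde\Theta(1/R_*^2)$ |

## 2 Problem definition and previous work

The data are distinct points $x_1,\dots,x_n\in\mathbb R^d$ with responses $y_i\in[-1,1]$. A *rule* is given by weights $w_{ij}\ge0$ that depend only on the covariates, with $w_{ii}=0$ and positive row sums. We identify it with the matrix $S_{ij}=w_{ij}/\sum_l w_{il}$.

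For statements about risk, the covariates are fixed and the $y_i$ are independent with arbitrary means $f_i$. The leave-one-out score and risk are

$$CV(S)=\frac1n\sum_i\Big(y_i-\frac{\sum_j w_{ij}y_j}{\sum_j w_{ij}}\Big)^2,\qquad R(S)=\frac1n E\|Sy-f\|^2 .$$

Among $M$ candidate rules, let $S_*$ attain the least risk $R_*$. We seek a candidate with risk close to $R_*$ while reading few responses.

**The tree.** Enclose the data in a cube and subdivide it dyadically for $J$ levels, enough to separate all points. Thus $J$ is at most one more than the number of bits per coordinate. The nodes are the nonempty cubes, and $|Q|$ is the number of points in node $Q$. The tree is built once from the covariates, and we do not count that cost.

Fix a positive integer $\lambda$. The *neighborhood* $Q^+$ consists of the points in the block of $B=(2\lambda+1)^d$ equal cubes centered on $Q$. On each level, a point lies in at most $B$ neighborhoods. A *cut* is a set of nodes that partitions the data.

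Fix a positive integer $A$. A rule is *local* if it comes with a cut such that

$$S_{ij}\le \frac{A}{|Q|}\,\mathbf 1\{j\in Q^+\}\quad\text{for every node $Q$ of the cut and every } i\in Q. \tag{1}$$

We write $k(S)$ for the size of the cut. Equation 1 implies

$$\sum_j S_{ij}^2\le \frac A{|Q|},\qquad \|S\|_F^2\le Ak(S),\qquad \|S\|_{op}^2\le\max_j\sum_i S_{ij}\le ABJ. \tag{2}$$

**Lemma 1.** *The following rules are local for every dataset.*

1. *Kernel regression, $w_{ij}=K((x_i-x_j)/h)$, where $0\le K\le1$, $K\ge c_K>0$ on $[-1,1]^d$, and $K=0$ outside $[-b,b]^d$. A point with an empty window is predicted by its nearest neighbor in the maximum norm. Here $A\ge2/c_K$ and $\lambda\ge\max(2b,2\sqrt d)$.*
2. *Gaussian kernel regression, after a truncation that moves no prediction by more than $2n^{-2}$. Here $A\ge2e^{d/2}$ and $\lambda^2\ge4d+24\ln n$.*
3. *The $\kappa$-nearest-neighbor rule, with $A\ge1$ and $\lambda\ge2\sqrt d$.*

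*If $\operatorname{Var}y_i\ge\sigma^2>0$ for all $i$, then each of these rules satisfies*

$$k(S)\le\gamma\, nR(S),\qquad \gamma=O_d\big(BJ(\lambda\log n)^d/\sigma^2\big). \tag{3}$$

*Proof.* For the kernel rules, cut each root-to-leaf path at the first node that has side at most $h$ or holds a single point. If $|Q|\ge2$, each of its rows has total weight at least $c_K(|Q|-1)\ge c_K|Q|/2$, where $c_K=e^{-d/2}$ for the Gaussian. If $|Q|=1$, then $S_{ij}\le1$. This gives the size bound in Equation 1.

The support condition is trivial at the root. Any other cut node has side $s>h/2$, and its parent holds at least two points. So $Q^+$ contains the compact window of each $i\in Q$, as well as another point within distance $2s\sqrt d$ of $x_i$. Points outside $Q^+$ are farther than $\lambda s$ from $x_i$. Their share of the Gaussian weight is at most $n\exp(-(\lambda^2-4d)/8)\le n^{-2}$, and we discard it.

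For nearest neighbors, cut each path at the first node with at most $\kappa$ points. Its parent has more than $\kappa$ points, so all neighbors lie within distance $2s\sqrt d$, and $S_{ij}\le1/\kappa\le1/|Q|$.

For Equation 3, we use $nR(S)\ge\sigma^2\|S\|_F^2$. Each level has at most $n/\kappa$ nodes with more than $\kappa$ points. Hence the nearest-neighbor cut has size at most $2^dJn/\kappa=2^dJ\|S\|_F^2$.

For the kernel rules, call a cut node *full* if $|Q^+|\le2B|Q|$. Its rows contribute at least $|Q|/|Q^+|\ge1/(2B)$ to $\|S\|_F^2$. If $Q$ is not full, some cube in its block holds more than $2|Q|$ points. If the side exceeds $h$, that cube contains a cut node of at most half the side, and we move to that node. Otherwise the cube is itself a cut node, and we move to it, doubling the count.

Starting from side $s$, these moves reach a full node within distance $O(\lambda s\log n)$ in each coordinate. Each full node is therefore reached from $O_d((\lambda\log n)^d)$ nodes per level. There are at most $2B\|S\|_F^2$ full nodes, which proves Equation 3. □

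Below, $\lesssim$ hides constants that depend only on $A$. The notation $\tilde O$ hides dependence on $d$, $\sigma$ and the kernel, and powers of $J$, $\log n$ and $\log(M/\alpha)$, where $\alpha$ is the failure probability.

**Previous work.** Exact cross-validation is known to be nearly as good as the oracle choice [2, 3, 4]. Our concern is its cost.

The closest results are those of Blum and Hu [5]. They estimate the error of a weighted neighbor rule to additive accuracy $\delta$ from $O(\delta^{-2})$ responses, and tune $\kappa$ from $\tilde O(\delta^{-3})$. They also note a birthday-type lower bound for uniform sampling. Backurs, Blum and Gupta [6] estimate the least error over a family of rescaled kernels from $\tilde O(d\,\delta^{-2})$ responses. The stopping condition of [1] has the same quadratic dependence. Our goal corresponds to $\delta=\epsilon R_*$.

Bagged cross-validation [7] rescales subsample bandwidths by an exponent derived from smoothness assumptions. Kong and Valiant [8] estimate the error of the best linear predictor from a sample too small to learn it.

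Paired comparison [8a] and the fast rate for hold-out selection [9] reduce the number of *validation* points to about $1/R_*$. Each validation point needs a prediction, however, and a prediction typically reads about $1/R_*$ responses. The total remains $R_*^{-2}$. We obtain the hold-out rate with training and validation responses both counted.

Several ingredients are borrowed. The telescoping estimator is multilevel Monte Carlo [10], with a schedule resembling Levin's work-investment strategy [11]. Thresholding is a standard device for estimating sparse quadratic functionals [12]. Selection by pairwise comparison is in the spirit of [13], and the random-sign lower bound uses Ingster's method [14].

## 3 Single-stage Monte Carlo

We begin with the difference of two scores on one node. Validation points drawn from a single node can share a single training sample, so $r$ validation points and about $r$ training points cost $O(r)$ reads instead of $r^2$. Algorithm 1 does this along a path of the tree. In this section and the next, $y$ is any fixed vector in $[-1,1]^n$.

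---

**Algorithm 1** Cross-validation on a thinned neighborhood.

**Probe**($u,r$): for each node $Q$ containing $x_u$, independently draw
- $V_Q$, a list of $r$ independent uniform points of $Q$;
- $T_Q$, which keeps each $j\in Q^+$ independently with probability $p_Q=\min(1,r/|Q|)$.

**Compare**($S,S'$):
1. Let $Q,Q'$ be the nodes of the two cuts that contain $x_u$, and let $C$ be the deeper one.
2. Set $\tilde a_i=\sum_{j\in T_Q}w_{ij}y_j\big/\sum_{j\in T_Q}w_{ij}$, with $0/0=0$. Define $\tilde a'_i$ likewise from $w'$ and $T_{Q'}$.
3. Return $\hat\Delta_C=\frac1r\sum_{i\in V_C}\big[(y_i-\tilde a_i)^2-(y_i-\tilde a_i')^2\big]$.

---

If $u$ is uniform, node $Q$ is visited with probability $|Q|/n$. The expected number of reads is then at most

$$\sum_Q\frac{|Q|}n\Big(r+\frac r{|Q|}|Q^+|\Big)\le(1+B)Jr. \tag{4}$$

Write $a=Sy$ and $a'=S'y$, and let $\langle\cdot\rangle$ denote the average over $i\in C$. The target of Algorithm 1 is $\Delta_C=\langle(y_i-a_i)^2-(y_i-a_i')^2\rangle$. Define

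$$g_j=\big\langle S_{ij}(y_j-a_i)(a_i-y_i)\big\rangle,\qquad G=\frac{|Q|}A\sum_jg_j^2,$$

and define $G'$ likewise from $S'$ and $Q'$. The error is governed by the *energy*

$$\mathcal E_C=|\Delta_C|+\langle(a_i-a_i')^2\rangle+G+G'.$$

Section 5 will show that the average energy is comparable to the risk, although the scores themselves are of order one.

For a random variable, $\|\cdot\|_q$ denotes the $L^q$ norm. We use the moment form of Bernstein's inequality [15]: independent centered variables bounded by $b$, with total variance $v$, have a sum whose $L^q$ norm is $O(\sqrt{qv}+qb)$ for $q\ge2$.

**Theorem 1.** *Let $q\ge2$ and $\eta^2=Aq/r\le1$. There is an absolute constant $c_1$ such that, given $C$,*

$$\|\hat\Delta_C-\Delta_C\|_q\le c_1\big(\eta\sqrt{\mathcal E_C}+\eta^2\big).$$

*Proof.* We first treat the training sample. For $j\in Q^+$ put $\zeta_j=\mathbf 1\{j\in T_Q\}/p_Q-1$, and set

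$$e_i=\tilde a_i-a_i,\qquad U_i=\sum_j\zeta_jS_{ij}(y_j-a_i),\qquad W_i=\sum_j\zeta_jS_{ij}.$$

Since $\sum_jS_{ij}(y_j-a_i)=0$, we have $U_i=(1+W_i)e_i$. This also holds when the thinned window is empty, as both sides are then zero.

If $p_Q=1$, all these quantities vanish. Otherwise, Equations 1 and 2 give $S_{ij}/p_Q\le A/r$ and $\sum_jS_{ij}^2/p_Q\le A/r$. Bernstein's inequality shows that $\|U_i\|_{2q}$ and $\|W_i\|_{2q}$ are $O(\eta)$. From $e_i=U_i-e_iW_i$ and $|e_i|\le2$, we also get $\|e_i\|_{2q}=O(\eta)$.

Expanding the square gives

$$\big\langle(y_i-\tilde a_i)^2-(y_i-a_i)^2\big\rangle=2\sum_j\zeta_jg_j+\big\langle e_i^2-2e_iW_i(a_i-y_i)\big\rangle .$$

The last average has $L^q$ norm $O(\eta^2)$ by Hölder and Minkowski. The terms $\zeta_jg_j$ are bounded by $4A/r$ and have total variance at most $AG/r$. Their sum therefore has $L^q$ norm $O(\eta\sqrt G+\eta^2)$. The same bounds hold for $S'$, and we use no independence between the two rules.

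Now condition on the training samples. The output is the mean of $r$ independent draws of

$$z_i=(\tilde a_i-\tilde a_i')(\tilde a_i+\tilde a_i'-2y_i),\qquad |z_i|\le4\min(1,|\tilde a_i-\tilde a_i'|).$$

Its conditional $L^q$ distance from $\langle z_i\rangle$ is $O(\eta\langle z_i^2\rangle^{1/2}+\eta^2)$. The bounds on $e_i$ and $e'_i$ give

$$\big\|\langle z_i^2\rangle^{1/2}\big\|_q\le4\langle(a_i-a_i')^2\rangle^{1/2}+O(\eta).$$

Adding the two training errors and the validation error proves the claim. □

## 4 Multi-stage Monte Carlo

For uniform $u$, the node $C$ ranges over the common refinement of the two cuts, which has at most $k(S)+k(S')$ nodes. Each is chosen with probability $|C|/n$. Hence

$$\Delta:=CV(S)-CV(S')=E_u\Delta_C .$$

Let $\bar{\mathcal E}=E_u\mathcal E_C$.

A single resolution $r$ does not estimate $\Delta$ efficiently. A difference of size $R_*$ may come from a weak effect in every node, which calls for $r\approx1/R_*$. It may instead come from a strong effect in a fraction $R_*$ of the nodes, which calls for $1/R_*$ probes.

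Algorithm 2 therefore combines many coarse probes with a few fine ones. The obstacle is the term $\eta^2$ in Theorem 1, which makes coarse probes noisy even where the energy is zero. Thresholding removes this noise.

---

**Algorithm 2** Multi-stage estimation of score differences, with budget $m=2^L$, $L\ge2$.

1. Set $r_\ell=AL2^\ell$ and $\tau_\ell=(4c_1+2)2^{-\ell}$.
2. Define $Y_0(u)=0$. For $\ell\ge1$, define $Y_\ell(u)=\hat\Delta_C\,\mathbf 1\{|\hat\Delta_C|>\tau_\ell\}$, computed from a fresh **Probe**($u,r_\ell$).
3. For $\ell=1,\dots,L$, average $Y_\ell(u)-Y_{\ell-1}(u)$ over $2^{L-\ell}$ fresh uniform indices $u$.
4. Return the sum $\hat\Delta$ of these $L$ averages.

All pairs of rules use the same probes.

---

**Theorem 2.** *Algorithm 2 reads at most $2A(1+B)JL^2m$ responses in expectation. For every dataset and every pair of local rules,*

$$E(\hat\Delta-\Delta)^2\lesssim\frac Lm\Big(\bar{\mathcal E}+\frac1m\Big).$$

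*Proof.* The cost follows from Equation 4, since $2^{L-\ell}r_\ell=ALm$ at every stage. For the error, we claim that for $0\le\ell\le L$,

$$E\big[(Y_\ell-\Delta_C)^2\mid C\big]\lesssim2^{-\ell}(\mathcal E_C+1/m). \tag{5}$$

For $\ell=0$, this follows from $\Delta_C^2\le4|\Delta_C|\le4\mathcal E_C$. For $\ell\ge1$, we apply Theorem 1 with $q=L$, so that $\eta^2=2^{-\ell}$.

Suppose $\mathcal E_C\ge\eta^2$. Then $|Y_\ell-\Delta_C|\le|\hat\Delta_C-\Delta_C|+\tau_\ell$, and the right side has $L^2$ norm $O(\eta\sqrt{\mathcal E_C})$.

Suppose instead that $\mathcal E_C<\eta^2$. Then $\Delta_C^2\le\eta^2\mathcal E_C$, and $\|\hat\Delta_C\|_L\le(2c_1+1)\eta^2=\tau_\ell/2$. Therefore

$$E[Y_\ell^2\mid C]\le\tau_\ell^{2-L}\,\|\hat\Delta_C\|_L^L\le\tau_\ell^2/m .$$

This proves Equation 5 in both cases.

The expectations telescope to $E\hat\Delta=EY_L$. By Equation 5, the squared bias is $\lesssim(\bar{\mathcal E}+1/m)/m$. The two terms of $Y_\ell(u)-Y_{\ell-1}(u)$ share the same $C$, so their difference has second moment $\lesssim2^{-\ell}(\bar{\mathcal E}+1/m)$. Each of the $L$ independent averages thus has variance $\lesssim(\bar{\mathcal E}+1/m)/m$. □

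## 5 Bandwidth selection

We now let the responses be random, and relate both the energy and the score to the risk. Put $\xi=y-f$. For $t\ge2$, a vector $c$ and a matrix $H$, the Hoeffding and Hanson–Wright inequalities [15, 16] give

$$\|c^T\xi\|_t\lesssim\sqrt t\,\|c\|,\qquad\|\xi^TH\xi-E\xi^TH\xi\|_t\lesssim\sqrt t\,\|H\|_F+t\|H\|_{op}. \tag{6}$$

**Lemma 2.** *For local rules $S,S'$ and $t\ge2$, each of the following holds with probability at least $1-e^{-t}$:*

$$\bar{\mathcal E}\lesssim R(S)+R(S')+t\,\frac{k(S)+k(S')}n, \tag{7}$$

$$\Big|CV(S)-\frac{\|\xi\|^2}n-R(S)\Big|\lesssim\sqrt{\frac{tBJ}n\Big(R(S)+\frac{k(S)}n\Big)}+\frac{tBJ}n. \tag{8}$$

*Proof.* By Markov's inequality, it suffices to bound the $L^t$ norms. Let $\beta=Sf-f$ and $v=a-f=\beta+S\xi$, with primes for $S'$. Fix $C$ and put

$$X=\langle\beta_i^2\rangle+\langle\beta_i'^2\rangle+t/|C|.$$

We show that $\|\mathcal E_C\|_t\lesssim X$. Averaging with weights $|C|/n$ then gives Equation 7, because $\|\beta\|^2\le nR(S)$.

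Since $\sum_jS_{ij}^2\le A/|Q|\le A/|C|$, Equation 6 gives $\|\langle v_i^2\rangle\|_t\lesssim X$. The same holds for $v'$. This controls $\langle(a_i-a_i')^2\rangle=\langle(v_i-v_i')^2\rangle$.

Next,

$$\Delta_C=\langle v_i^2\rangle-\langle v_i'^2\rangle-2\langle\xi_iv_i\rangle+2\langle\xi_iv_i'\rangle.$$

The linear form $\langle\xi_i\beta_i\rangle$ has $L^t$ norm $\lesssim(t\langle\beta_i^2\rangle/|C|)^{1/2}\le X$. The quadratic form $\langle\xi_i(S\xi)_i\rangle$ has zero diagonal and Frobenius norm at most $\sqrt A/|C|$, so its $L^t$ norm is $\lesssim t/|C|$. This controls $|\Delta_C|$.

For $G$, we use the identity

$$(y_j-a_i)(a_i-y_i)=(y_j-a_i+\xi_i)v_i-y_j\xi_i+f_i\xi_i .$$

It gives

$$g_j^2\lesssim\langle S_{ij}^2v_i^2\rangle+\langle S_{ij}\xi_i\rangle^2+\langle S_{ij}f_i\xi_i\rangle^2 .$$

The first terms sum over $j$ to at most $A\langle v_i^2\rangle/|Q|$. Each of the other two has $L^t$ norm $\lesssim t\langle S_{ij}^2\rangle/|C|$, and these bounds sum to at most $tA/(|Q||C|)$. Thus $\|G\|_t\lesssim X$, and likewise for $G'$.

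For Equation 8, take $H=S^TS-2S$. Then

$$nCV(S)-\|\xi\|^2-nR(S)=2\beta^T(S-I)\xi+\xi^TH\xi-E\xi^TH\xi .$$

Equation 2 gives $\|(S-I)^T\beta\|^2\lesssim BJnR(S)$, $\|H\|_F^2\lesssim BJk(S)$ and $\|H\|_{op}\lesssim BJ$. Equation 6 completes the proof. □

---

**Algorithm 3** Selection among $M$ local rules, with budget $m=2^L$ and failure probability $\alpha$.

1. Set $t=\lceil2+\ln(M^2/\alpha)\rceil$, $\rho=c_2tL/m$ and $\pi(S)=\sqrt{\rho k(S)/n}$, where $c_2$ is a sufficiently large constant depending only on $A$.
2. Let $\hat\Delta(S,S')$ be the median of $8t+1$ independent runs of Algorithm 2.
3. Return a rule $\hat S$ minimizing $\Gamma(S)=\max_{S'}\big[\hat\Delta(S,S')+\pi(S)-\pi(S')\big]$.

---

**Theorem 3.** *Let $4\le m\le n/(BJ)$. Algorithm 3 reads at most $N\lesssim BJtL^2m$ responses in expectation. For all covariates and all independent responses in $[-1,1]$, with probability at least $1-\alpha$,*

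$$R(\hat S)\le R_*+8\sqrt{\rho R_*}+8\sqrt{\rho\,k(S_*)/n}+10\rho .$$

*Proof.* The cost follows from Theorem 2. Given $y$, each run is within twice its root mean squared error with probability at least $3/4$. By Hoeffding's inequality, the median is within that distance with probability at least $1-e^{-t}$.

We require this event and Equation 7 for each unordered pair, and Equation 8 for each rule. These are $M^2$ events, so all hold with probability at least $1-\alpha$. Since $BJ/n\le1/m$, for large enough $c_2$ they imply

$$\big|\hat\Delta(S,S')-R(S)+R(S')\big|\le\sqrt{\rho R(S)}+\sqrt{\rho R(S')}+\pi(S)+\pi(S')+2\rho \tag{9}$$

for all pairs. Every candidate also satisfies

$$\sqrt{\rho R(S)}\le\sqrt{\rho R_*}+\tfrac12(R(S)-R_*)+\tfrac12\rho.$$

Write $\omega=2\sqrt{\rho R_*}+2\pi(S_*)+\tfrac52\rho$. Applying Equation 9 to every pair $(S_*,S')$ gives $\Gamma(S_*)\le\omega$. Applying it to $(\hat S,S_*)$ gives $\Gamma(\hat S)\ge\frac12(R(\hat S)-R_*)-\omega$. Since $\Gamma(\hat S)\le\Gamma(S_*)$, we conclude that $R(\hat S)-R_*\le4\omega$. □

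**Sample Complexity.** For the rules of Lemma 1, Theorem 3 gives relative error control of the risk. The next statement presumes that the budget it calls for satisfies $m\le n/(BJ)$. Otherwise the bound on reads exceeds $n$ anyway.

**Corollary 3.1.** *Let the candidates be rules from Lemma 1, with $\operatorname{Var}y_i\ge\sigma^2$ and with $\gamma\ge1$ as in Equation 3. Let $0<\epsilon\le1$.*

*(a) A budget of $\tilde O(1/(\epsilon^2R_*))$ expected reads gives $R(\hat S)\le(1+\epsilon)R_*$ with probability at least $1-\alpha$.*

*(b) Without knowing $R_*$, run Algorithm 3 for $L=2,3,\dots$ with failure probabilities $\alpha/L^2$, and stop when*

$$1600\,\gamma^2\rho\le\epsilon^2k(\hat S)/n.$$

*With probability at least $1-\alpha$, this returns a rule with risk at most $(1+\epsilon)R_*$ and stops by budget $\tilde O(\nu/\epsilon^2)$, where $\nu=\max\{n/k(S):R(S)\le(1+\epsilon)R_*\}$.*

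*Proof.* Theorem 3 and Equation 3 give $R(\hat S)\le R_*+16\sqrt{\gamma\rho R_*}+10\rho$. Whenever $1600\gamma\rho\le\epsilon^2R(\hat S)$, this implies $(1-\epsilon/2)R(\hat S)\le R_*$, and hence $R(\hat S)\le(1+\epsilon)R_*$.

That condition holds if $1600\gamma\rho\le\epsilon^2R_*$, which proves (a). By Equation 3, it also holds whenever the stopping test passes.

Finally, suppose $1600\gamma^2\rho\le\epsilon^2/\nu$. Since $1/\nu\le k(S_*)/n\le\gamma R_*$, the output has risk at most $(1+\epsilon)R_*$. Then $k(\hat S)/n\ge1/\nu$, so the test passes. □

The quantity $n/k(S)$ is at most the average of $|Q|$ over the data points. For the rules of Lemma 1, this is at most one plus the average number of responses in a window. Tuning therefore reads no more than $\tilde O(\epsilon^{-2})$ times the responses used by an average prediction of a nearly optimal rule. The dependence on $M$ is polylogarithmic, so all $n-1$ values of $\kappa$ may be candidates.

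**Running Time.** Store the points in leaf order, with each node holding its index range and links to its neighbors. Using geometric skips, a probe is drawn in time $O(BJ)$ plus its size. If weights take constant time to evaluate, Algorithm 3 runs in expected time $O(M^2N^2)$ in unit-cost arithmetic.

For product box, triangular or Epanechnikov kernels, the time improves to $O(M^2N\log^dN)$. The numerator and denominator of $\tilde a_i$ are then combinations of constantly many orthogonal range sums of monomials, less the term $j=i$. Splitting $T_Q$ into groups of $r$ points and using range trees [17] evaluates all of them in time $O((r+|T_Q|)\log^dr)$. Empty windows are handled by storing each point's nearest neighbor with the tree.

**Prediction Risk.** Suppose in addition that the data are i.i.d., with a bounded covariate density on the unit cube. Then $\bar R(S)=E\,R(S)$ is the out-of-sample risk of the rule trained on $n-1$ points. (Here we take the Gaussian rule untruncated.)

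Deleting point $j$ moves prediction $i$ by at most $2S_{ij}$. It therefore changes $\|v\|^2$ by at most $v_j^2+4\sum_iS_{ij}(|v_i|+S_{ij})$. By Cauchy–Schwarz and Equation 2, the squares of these changes sum to $\lesssim BJ(\|v\|^2+\|S\|_F^2)$.

Since $J=O(\log n)$ except with probability $n^{-3}$, the Efron–Stein inequality [15] gives $\operatorname{Var}R(S)=\tilde O(\bar R(S)/n)$. By Chebyshev's inequality, Corollary 3.1 transfers to $\bar R$ with factor $1+O(\epsilon)$. The additional failure probability is $\tilde O(M/(\epsilon^2n\min_S\bar R(S)))$.

## 6 Lower bounds

In this section responses are $\pm1$. A *selector* knows all the covariates, has unlimited computation, and may read responses adaptively unless stated otherwise. It *succeeds at $f$* if it returns a rule of risk at most $2R_*(f)$ with probability at least $0.9$.

**Fixed Dimension.** Place $n$ equally spaced points on a circle in the plane, with $n$ a power of two. For $w\in\{1,2,4,\dots,n/4\}$, let $S_w$ average the $w$ neighbors on each side. These are both ball-kernel rules and nearest-neighbor rules. Parts (a) and (b) below hold around each individual regression function.

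**Theorem 4.** *There is an absolute constant $c>0$ with the following properties. Let $f\in[-\frac12,\frac12]^n$ have $R_*=R_*(f)\le c$. Suppose a selector succeeds at every $f'$ with $\|f'-f\|_\infty\le\sqrt{R_*}/c$ and $R_*(f')\ge R_*$.*

*(a) At $f$, it reads at least $c/R_*$ responses in expectation.*

*(b) If it sees only a uniform subsample, containing each response independently with probability $N/n$, then $N\ge c\sqrt{n/R_*}$.*

*Moreover, (c) for $\epsilon\le c$ there are pairs of instances, with comparable and arbitrarily small $R_*$, on which attaining risk $(1+\epsilon)R_*$ with probability $0.9$ requires $c/(\epsilon^2R_*)$ expected reads.*

*Proof.* Write $\|z\|_n^2=\|z\|^2/n$. Then

$$R_f(w)=\|(I-S_w)f\|_n^2+\frac{1-\|f\|_n^2}{2w}.$$

At frequency $\psi$, the matrix $I-S_w$ has eigenvalue $\frac1{2w}\sum_{l=1}^wu_l^2$, where $u_l=|1-e^{\mathrm il\psi}|$. For $j\le w$, squaring $u_j\le u_l+u_{|l-j|}$ and averaging over $l$ gives $u_j^2\le\frac6w\sum_{l=1}^wu_l^2$. Hence

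$$\|(I-S_{w'})z\|_n\le6\|(I-S_w)z\|_n\qquad\text{for all $z$ and } w'\le w. \tag{10}$$

Let $w_0$ be the largest power of two not exceeding $3/(16R_*)$. For $w<w_0$, the variance term gives $R_f(w)\ge4R_*$. Success at $f$ thus requires an output $w\ge w_0$, and in particular $w_0\le n/4$. By Equation 10, $\|(I-S_w)f\|_n\le6\sqrt{R_*}$ for all $w\le w_0$.

Divide the circle into blocks of length $w_0$. Give each block a sign, and let $\phi$ equal that sign on the first half of the block and its negative on the second half. Let $P$ be a large constant power of two, and put $w_1=w_0/P$.

Every interval sum of $\phi$ has magnitude at most $w_0$, so $|S_{w_0}\phi|\le3/4$ pointwise. Also, $S_{w_1}\phi=\phi$ outside a fraction $4/P$ of the points. Thus

$$\|(I-S_{w_0})\phi\|_n\ge1/4,\qquad\|(I-S_{w_1})\phi\|_n\le4/\sqrt P. \tag{11}$$

Set $f'=f+\theta\phi$ with $\theta=P\sqrt{R_*}$. For small $c$, we have $w_1\ge1$ and $\theta\le1/4$. Equations 10 and 11 give

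$$R_{f'}(w_1)=O(PR_*),\qquad R_{f'}(w)\ge(P/24-1)^2R_*\quad\text{for } w\ge w_0.$$

Once $P$ is fixed large enough, success at $f'$ requires an output $w<w_0$. For such $w$, the variance term gives $R_{f'}(w)\ge7/(16w_0)\ge R_*$. So $f'$ is covered by the hypothesis, and the selector distinguishes $f$ from every such $f'$ with error at most $0.1$.

(a) Each read contributes Kullback–Leibler divergence at most $\theta^2/(1-f_i'^2)\le3\theta^2$. By the chain rule, the divergence between the transcripts is at most $3\theta^2$ times the expected number of reads at $f$. By Pinsker's inequality this divergence exceeds $1$.

(b) Choose the block signs uniformly at random, and let $\phi'$ be an independent copy of $\phi$. With $p=N/n$, the $\chi^2$ divergence of the mixture from the law under $f$ satisfies

$$1+\chi^2=E\prod_i\Big(1+\frac{p\theta^2\phi_i\phi_i'}{1-f_i^2}\Big)\le\cosh\big(\tfrac43p\theta^2w_0\big)^{n/w_0}\le\exp\Big(\frac{P^4N^2R_*}{6n}\Big).$$

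Total variation distance $0.8$ requires $\chi^2\ge2.56$, which proves (b).

(c) Take any large power of two $w_0\le n/4$, the two candidates $w_0$ and $w_1$, and $f=\theta\phi$. Let $b_0,b_1$ be the squares of the two norms in Equation 11, and put $\mu=\frac1{2w_1}-\frac1{2w_0}$. Then

$$R_f(w_0)-R_f(w_1)=\theta^2(b_0-b_1+\mu)-\mu.$$

At the two values $\theta^2=(1\pm\delta)\mu/(b_0-b_1+\mu)$, this difference is $\pm\delta\mu$, and all risks are $\Theta(\mu)$. If $\delta$ is a large enough multiple of $\epsilon$, the two instances require different outputs. Their means differ by $O(\delta\sqrt\mu)$, so the argument of (a) gives $\Omega(1/(\delta^2\mu))$ reads. □

Part (b) is tight up to logarithmic factors, for rules as in Corollary 3.1 and polylogarithmically many candidates. Write $n\Delta=y^THy$ with $H=(I-S)^T(I-S)-(I-S')^T(I-S')$. Estimate this by dividing the observed off-diagonal terms by $p^2$ and the observed diagonal terms by $p$. With $\zeta_i=\mathbf 1\{i\text{ observed}\}/p-1$, the error is

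$$\sum_{i\ne j}H_{ij}y_iy_j\zeta_i\zeta_j+\sum_i\zeta_i\big(2y_i(Hy)_i-H_{ii}y_i^2\big).$$

Its second moment is $O(\|H\|_F^2+E\|Hy\|^2)/p^2$. By Equations 2 and 3, this is $\tilde O(n(R(S)+R(S'))/p^2)$. Chebyshev's inequality and Equation 8 then give Equation 9 with $\rho=\tilde O(n/N^2)$, so $N=\tilde O(\sqrt{n/R_*})$ suffices.

**Unbounded Dimension.** In any space, $(y_i-y_j)(y_i-y_{j'})$ is an unbiased estimate of $CV(S)$ when $i$ is uniform and $j,j'$ are drawn independently from row $i$ of $S$. As in [5], this gives selection from $\tilde O(R_*^{-2})$ reads per candidate. We show that any substantial improvement needs a restriction on the geometry.

**Theorem 5.** *For every large integer $D$ there are a Euclidean dataset, two bandwidths for the kernel $(1-\|u\|)_+$, and a family of functions $f$ with $\|f\|_\infty\le\frac12$ and $R_*(f)=\Theta(1/D)$, such that the following holds. A selector that makes at most $N$ reads and succeeds throughout the family has $N=\Omega(D^2/\log D)$.*

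*Proof.* We may assume $N\le D^2$. Finite bipartite graphs with any prescribed left and right degrees and arbitrarily large girth exist [18]. Take one with left degree $D$, right degree $100D^2$ and girth greater than $2D^2$.

Each left vertex is a site holding one point. Each right vertex is a site holding a cluster of $100D$ points. One further *reference* site also holds $100D$ points. Left points make up between a third and a half of the data.

Give the sites mutual distance $1$, except for $1-\delta$ along graph edges and $1-2\delta$ between left sites and the reference. For small $\delta$ this is a perturbed regular simplex, so it is Euclidean. The two bandwidths are $1-\delta$ and $1$.

As $\delta\to0$, both rules predict a cluster point from the rest of its cluster. At a left point, the smaller bandwidth averages the reference cluster. The larger gives weight $2/(D+2)$ to the reference and $1/(D+2)$ to each adjacent cluster. We compute with these limits. By continuity, the conclusions persist for small $\delta$ and after the points of each cluster are moved slightly apart.

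Set $f=0$ on the reference, and $f=s_b/2$ on right cluster $b$, with independent uniform signs $s_b$. For each left vertex $a$, put $\mu_a=\sum_{b\sim a}s_b/(2D+4)$. Under hypothesis $H_0$ set $f_a=0$, and under $H_1$ set $f_a=\mu_a$.

The smaller bandwidth is unbiased under $H_0$, and the larger is unbiased under $H_1$. The unbiased rule has risk between $3/(800D)$ and $1/(100D-1)$. The other has squared bias $\sum_a\mu_a^2/n$, whose mean is at least $1/(13D)$.

Two left vertices share at most one neighbor, so the $\mu_a^2$ are pairwise uncorrelated. By Chebyshev's inequality, the squared bias exceeds $1/(20D)$ with probability at least $0.99$. We take the family to consist of the functions with this property. A successful selector then distinguishes $H_0$ from $H_1$ with error at most $0.11$.

We now bound the information it obtains, conditioning on its random choices. Reference responses carry no information. We help the selector in two ways:

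- A read in cluster $b$ returns $s_b$, from which the response can be simulated.
- Before a left vertex is read, we reveal the sign of every neighbor it shares with a previously read left vertex.

Let $T$ be the final set of revealed vertices. By the girth condition, $T$ induces a forest. Each extra vertex has two neighbors in $T$, so there are at most $N$ extra vertices. Hence the forest has at most $2N$ vertices and at most $2N$ edges.

Under $H_0$, every newly revealed value is a fresh uniform sign. Each unrevealed $s_b$ is adjacent to at most one left vertex of $T$. The likelihood ratio of $H_1$ to $H_0$ is therefore

$$\prod_{\text{left }a\in T}\Big(1+\frac{y_aZ_a}{2D+4}\Big),\qquad Z_a=\sum_{b\in T,\ b\sim a}s_b .$$

Under $H_0$, the sum $\sum_ay_aZ_a$ has mean zero, because each edge enters it when its later endpoint is revealed. Since $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, the divergence between the transcripts is at most $E_0\sum_{a\in T}Z_a^2/(2D+4)^2$.

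For any left vertex, the signs of its neighbors, in the order revealed, form a stopped simple random walk. Call the vertex *bad* if, for some $j\le D$, the walk exceeds $\sqrt{12j\ln D}$ in magnitude after $j$ steps. Given the history before its first step, this has probability at most $2D^{-5}$.

At most $200ND^2$ walks are ever started. Bad vertices thus contribute at most $400N/D$ to $E_0\sum_{a\in T}Z_a^2$. The others contribute at most $24N\ln D$, by the edge count. The divergence is $O(N\log D/D^2)$, and Pinsker's inequality completes the proof. □

## 7 Conclusion

We have determined, up to logarithmic factors, how many responses are needed to tune kernel and nearest-neighbor regression. In fixed dimension the answer is $1/(\epsilon^2R_*)$, and it is attained by cross-validating on thinned neighborhoods along random paths of a tree. This supports the thesis of [1] for the selection problem itself: the cost is set by the statistical accuracy of the estimator, and dataset size enters separately only through logarithms. Uniform subsampling cannot achieve this.

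The results are theoretical. Our constants are exponential in $d$ and have not been optimized, we report no experiments, and building the tree requires processing all the covariates once. Natural next steps are the density and conditional density scores of [1], bandwidth matrices of unbounded aspect ratio, and the exact logarithmic factors.
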